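# Tokens or Documents? A Critical Context Length in the Transformer Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws measure data by the number of tokens $D=nL$, whether these come from many short documents or a few long ones. We determine when this is justified for sequence-to-sequence regression with causal transformers. The target is a smooth function of a context vector on a $k$-dimensional manifold, and tokens within a document may be arbitrarily dependent. We show that one quantity, a truncated occupation time of a single document, governs the optimal risk. It gives a lower bound for all learners and an upper bound for a finite transformer trained by gradient descent. The two agree up to one logarithm for every rotation-invariant law of the contexts.

The consequence is a phase transition. Take tangent-kernel targets, contexts computed by a fixed softmax transformer of any depth on a finite vocabulary without positional encoding, and any document law whose contexts fill the manifold. The token law $\Theta(D^{-(k+1)/(2k+1)})$ holds up to a context length $D^{1/2+O(1/k)}$. Beyond that length it fails polynomially for every learner that does not see labels of the test document. Fine-tuning on the earlier labels of the test document restores it at every length. For normalized prefix means of tokens with Hurst exponent $H>1/k$, we obtain the full law in $(n,L)$ and the noise level, up to logarithms. Its document-limited term is $n^{-(k+1)/(k-1/H)}$.

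## 1 Introduction

The training of large language models is planned with empirical scaling laws [KMH+20, HBM+22]. On the data side, these laws rest on a convention:

> **Token Law.** The achievable loss depends on the corpus through its total number of tokens, regardless of how they are divided into documents.

Yang [Yan25] studies the scaling of causal transformers by unfolding $n$ sequences of length $L$ into $nL$ prefix-to-vector samples that share one tangent kernel. These samples are strongly dependent. Even when the tokens are independent, attention averages almost the same prefix at neighbouring positions. In per-token units and at noise level $\xi$, the statistical lower bound of [Yan25] has order $\xi^2/(nL)$, while the upper bound stated there has order $\xi^2/n$. One counts tokens and the other counts documents. We therefore ask:

*How much is one document worth to a causal transformer, and up to what context length does the scaling law count tokens?*

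Our answer is geometric. A document traces a path through the space of contexts. At a given accuracy, it is worth the cells that this path visits, and visits to a cell count only until the noise there has been averaged out. Our contributions are as follows.

- We prove that the hidden states of one document, in a bounded softmax transformer of any depth on a finite vocabulary, lie on boundedly many curves of length $O(\log L)$. (See Section 4.)
- We bound the excess risk of a finite transformer trained by gradient descent, with no mixing assumption. (See Section 5.)
- We bound the number of documents needed for a given accuracy from both sides and locate the critical context length. We also show that adapting to the test document changes the scaling exponent beyond this length. (See Section 6.)
- We show that both ends of the critical window occur, and we find the exact exponents for independent and long-range dependent tokens. (See Section 7.)

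## 2 Related Work

**Scaling Law.** The rate $D^{-2s/(2s+k)}$ for independent samples is classical [Sto82], and [SK22] relates neural scaling exponents to intrinsic dimension. Our architecture and token-wise view come from [Yan25], but we use none of its theorems. The transformer bounds of [FHP26] count sequences and are uniform in length. Data exponents are derived from token correlations in [CRGW26], and a critical sequence length for gradient noise is studied in [Guh26]. The transition proved here concerns the minimax risk, so it binds every optimizer and model size.

**Learning from Dependent Data.** For linear regression, [TFS22] shows that enough trajectories give the rate of independent data. This was extended to parametric likelihoods in [SZZ+25]. The use of a one-sided isometry for dependent nonparametric regression follows [ZT22]. Cluster-sampled regression is studied in [Shi24], and [PWX24] gives a variational minimax formula for general random designs. A sparse-to-dense transition is known in functional data analysis [CY11], where it is caused by random effects in the labels. Our label noise is independent, and the transition comes from the design alone. We know of no earlier result giving Theorem 6.1, the critical length of Theorem 6.2, or the document exponent of Theorem 7.2.

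**Neural Tangent Kernel and Learning Theory.** We use lazy training with a centred output [COB19], the ReLU tangent spectrum [BM19, GYK+20], the operator comparison for random features [Bac17, RR17], and the method of sampling inequalities [NWW05]. Theorem 6.3 applies the determinant argument of online ridge regression [Vov01, AW01] to dynamic evaluation [KKMR18].

**Science of Transformer-based Language Models.** The $O(1/\ell)$ influence of one token under soft attention is due to [Hah20], and [BJK+26] describes generation on the resulting time scale $\log\ell$. Lemma 4.4 turns this slow drift into a covering bound. Hurst exponents of text are measured in [ATD24]. The loss of $1/H$ dimensions in hitting probabilities is classical for fractional Brownian motion [Xia99].

## 3 Preliminary

### 3.1 Basic Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open Euclidean ball, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Fix $d\ge3$ and a compact smooth submanifold $\mathcal M\subseteq\mathbb S^{d-1}$ of dimension $k\ge1$. It may be disconnected and may have boundary or corners. Put $\beta=(k+1)/2$, and fix $s\in(0,\beta]$ and $\delta\in(0,0.1]$.

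The constants $c,C,h_0,D_0$ may depend on $\mathcal M,s,\delta$ and on constants in the hypotheses. They never depend on $n,L,\xi$ or $h$.

For $h\le h_0$, fix a maximal $2h$-separated set $x_1,\dots,x_J$ in $\mathcal M$, so that $J\asymp h^{-k}$. The disjoint sets $B_a=B(x_a,h)\cap\mathcal M$ are the *cells* at scale $h$.

### 3.2 Setups

**Data Distribution.** The documents $X_1,\dots,X_n$ are i.i.d. sequences of length $L$, and $D=nL$. Position $\ell$ has a context vector $u_\ell(X)\in\mathcal M$, defined in (2) below. Let $\mu$ be the law of $u_\ell(X)$ for uniform $\ell\in[L]$. The labels are
$$Y_{i,\ell}=f^*(u_\ell(X_i))+\Xi_{i,\ell},\qquad \Xi_{i,\ell}\sim\mathcal N(0,\xi^2I_d),\quad \xi\ge0,$$
where the noise vectors are independent of each other and of the inputs.

Let $\mathcal H$ be the space of $\mathbb R^d$-valued functions on the sphere whose coordinates lie in the RKHS of
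$$K(u,v)=\frac{(1+2\cos\varphi)(\pi-\varphi)+\sin\varphi}{2\pi},\qquad \varphi=\arccos\langle u,v\rangle .$$
The target class $\mathcal F_s$ consists of all $f$ such that, for every $r\in(0,1]$, some $g\in\mathcal H$ satisfies
$$\sup_{\mathcal M}|f-g|\le r^s,\qquad \|g\|_{\mathcal H}\le r^{s-\beta}.$$
Thus $s$ measures smoothness. The class $\mathcal F_\beta$ contains the unit ball of $\mathcal H$, and we call its elements *tangent-kernel targets*. Taking $r=1$ shows that $|f|\le3$ on $\mathcal M$.

A *learner* is any possibly randomized rule that maps the training set to a predictor $F$. The predictor sees the whole test input but none of its labels. Its per-token excess risk is
$$\Delta\mathcal R(F)=\frac1L\sum_{\ell=1}^L\mathbb E_X|F_\ell(X)-f^*(u_\ell(X))|^2 .$$
The minimax risk $\mathcal R^*$ is the infimum of all $\epsilon$ for which some learner has $\Pr[\Delta\mathcal R\le\epsilon]\ge1-\delta$ for every $f^*\in\mathcal F_s$.

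**Model Function.** Let $\mathrm{Enc}$ be a fixed causal map into $\mathbb R^{L\times d}$. Let $M$ be a causal mask with entries in $\{0,-\infty\}$ and zero diagonal. Let $\mathrm{Norm}$ scale each row to unit length. Starting from $\Lambda_0=\mathrm{Enc}(X)$, the $N$ trainable blocks of width $m$ compute
$$\Lambda_j=\Lambda_{j-1}+\frac{\omega}{\sqrt{Nm}}\,\mathrm{ReLU}\Big(\mathrm{Norm}\big(\mathrm{Softmax}(\omega\Lambda_{j-1}U_j\Lambda_{j-1}^\top+M)\Lambda_{j-1}\big)W_j+\mathbf 1b_j^\top\Big)A_j. \tag{1}$$
The context vectors are the rows of
$$u(X)=\mathrm{Norm}\big(\mathrm{Softmax}(M)\,\mathrm{Enc}(X)\big), \tag{2}$$
where we assume that almost surely no row vanishes before normalization.

With the identity encoder and the full causal mask, (1) is the block of [Yan25] with a normalization and a bias added, and $u_\ell$ is the normalized prefix mean. With the diagonal mask, $u$ can be any causal map into the sphere, such as the final states of a deep pretrained transformer.

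**Initialization and Training.** The initial weights $\Theta(0)$ are independent. The entries of $U_j$ are standard Gaussian, the columns of $W_j$ are uniform on the sphere of radius $\sqrt d$, the entries of $A_j$ are uniform signs, and $b_j=0$. The model is
$$F(X,\theta)=\omega^{-2}\big[\Lambda_N(X;\Theta(0)+\omega\theta)-\Lambda_N(X;\Theta(0))\big].$$
Given a set $I\subseteq[n]\times[L]$ chosen from the inputs alone, we run $T$ steps of gradient descent on
$$\mathcal L(\theta)=\frac1{|I|}\sum_{(i,\ell)\in I}|F_\ell(X_i,\theta)-Y_{i,\ell}|^2+\lambda|\theta|^2. \tag{3}$$
We start from $\theta=0$ and use the step size $\eta=1/(2(d+1)^2)$. Undefined normalizations and derivatives are set to zero. The predictor $\widehat F$ is the final model followed by $\mathrm{clip}$, the projection of each row onto the ball of radius 3.

## 4 Learning Dynamics along a Document

### 4.1 Simplifications

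Let $\Phi(u)$ be the matrix that has zero columns for the $U_j$ and, for each of the $Nm$ initial neurons $(w,a)$, the block
$$(Nm)^{-1/2}\big[\,au^\top\mathbb I\{w^\top u>0\},\ \ a\,\mathbb I\{w^\top u>0\},\ \ (w^\top u)_+I_d\,\big].$$
Then $\|\Phi(u)\|_F^2\le d^2+2d$, and the arc-cosine formulas give $\mathbb E\,\Phi(u)\Phi(v)^\top=K(u,v)I_d$. Put $f_\theta(u)=\Phi(u)\theta$. Let $\widehat\theta$ minimize (3) when $F_\ell(X_i,\theta)$ is replaced by $f_\theta(u_\ell(X_i))$.

**Definition 4.1 (Good Training).** Training with $\lambda\in(0,1]$ is *good* if
$$Nm\ge C\lambda^{-1}\log(2/\lambda),\qquad T\ge C\lambda^{-1}\log((2+\xi)/\lambda),\qquad 0<\omega\le\omega_0,$$
with $\omega_0$ as in Lemma 4.2. The transformer *attains* $\epsilon$ if there is a $\lambda$ for which every good training has $\Pr[\Delta\mathcal R(\widehat F)\le\epsilon]\ge1-\delta$ for all $f^*\in\mathcal F_s$.

**Lemma 4.2 (Learning dynamics).** For $N,m,T$ as above, there is $\omega_0>0$, independent of $f^*$, such that for all $\omega\le\omega_0$ and all $\ell$,
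$$\mathbb E\,|\widehat F_\ell(X)-\mathrm{clip}\,f_{\widehat\theta}(u_\ell(X))|^2\le\lambda .$$
Here $X$ may be a fresh document or a training document. The same holds if $1/|I|$ in (3) is replaced by a smaller weight.

*Proof sketch.* The network and its gradient converge to those of $f_\theta$ as $\omega\to0$, and the limiting objective is strongly convex. See Appendix B.

### 4.2 Key Derivation: the Path of a Document

**Definition 4.3 (Bounded softmax encoder).** The map $u$ is a *bounded softmax encoder of order $q\ge0$* if it has the following form. The input states $z^0_\ell$ lie in a set $\mathcal Z$ that is covered by $Cr^{-q}$ balls of radius $r$, for every $r\le1$. A fixed number of layers, each with a fixed number of heads $e$, compute
$$z^j_\ell=\Gamma_j\Bigg(z_\ell^{j-1},\ \bigg(\frac{\sum_{i\le\ell}\exp(\mathsf s_{j,e}(z^{j-1}_\ell,z^{j-1}_i))\,\mathsf v_{j,e}(z_i^{j-1})}{\sum_{i\le\ell}\exp(\mathsf s_{j,e}(z^{j-1}_\ell,z^{j-1}_i))}\bigg)_e\Bigg).$$
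The context $u_\ell$ is the last state. All maps $\Gamma,\mathsf s,\mathsf v$ are bounded and Lipschitz, uniformly in $L$.

This covers fixed transformers built from global softmax attention, MLPs, residual connections and stabilized normalization, with weights of any size. A finite vocabulary without positional encoding has $q=0$. Rotary encoding with $q$ frequencies has order $q$, since the phases can be carried in the state.

**Lemma 4.4 (Short paths).** Under a bounded softmax encoder of order $q$, every document visits at most $Ch^{-1-q}\log(eL)$ cells at scale $h$.

*Proof sketch.* With the current input state held fixed, the hidden state moves by $O(1/\ell)$ from position $\ell$ to $\ell+1$. See Appendix B.

## 5 Training Convergence, Approximation, and Generalization

### 5.1 Assumptions and Kernel Comparison

**Definition 5.1.** The law $\mu$ is *spread* at scale $h$ if $\mu(B(x,h/2))\ge h^k/C_0$ for all $x\in\mathcal M$. It is *regular* at scale $h$ if, in addition, $\mu(B(x,h))\le C_0h^k$ for all $x\in\mathcal M$.

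Both conditions concern only the marginal law. They say nothing about dependence within a document.

**Lemma 5.2 (Sampling).** Let $h\le h_0$, let $z_a\in B_a$ for each $a$, and let $g\in\mathcal H$.

(a) We have $\sup_{\mathcal M}|g|^2\le C\max_a|g(z_a)|^2+Ch\|g\|_{\mathcal H}^2$.

(b) If $\mu$ is regular at scale $h$, then $\|g\|_\mu^2\le Ch^k\sum_a|g(z_a)|^2+Ch^{k+1}\|g\|_{\mathcal H}^2$.

**Lemma 5.3 (Finite width).** Let $\nu$ be a measure on $\mathcal M$ of mass at most 2, independent of the initialization. Under good training, (a) and (b) hold together with probability at least $1-\delta\lambda/10$.

(a) For every $\theta$, some $g\in\mathcal H$ has $\|f_\theta-g\|_\nu^2+\lambda\|g\|_{\mathcal H}^2\le2\lambda|\theta|^2$.

(b) For every $f^*\in\mathcal F_s$, some $\theta^\circ$ has $\|f_{\theta^\circ}-f^*\|_\nu^2+\lambda|\theta^\circ|^2\le C\lambda^{s/\beta}$.

Moreover, let $\mathrm{tail}(\nu)$ be the sum of the eigenvalues of $\int\Phi^\top\Phi\,d\nu$ after the largest $dJ$. Then $\mathbb E\,\mathrm{tail}(\nu)\le Ch$.

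Both lemmas are proved in Appendix C.

### 5.2 Generalization of the Trained Model

Let $\widehat\mu$ be the empirical law of the contexts indexed by $I$.

**Theorem 5.4.** Let $h\le h_0$ and $\rho\ge1$, and let $|I|$ be deterministic. Suppose that, with probability at least $1-\delta/2$,
$$\|g\|_\mu^2\le C_1\big(\rho\|g\|_{\widehat\mu}^2+h^{k+1}\|g\|_{\mathcal H}^2\big)\quad\text{for all }g\in\mathcal H. \tag{4}$$
Then, with $\lambda=h^{k+1}/\rho$, the transformer attains
$$C\Big(\rho^{1-s/\beta}h^{2s}+\frac{\xi^2\rho}{|I|h^k}\Big).$$

*Proof sketch.* Lemma 5.3 transfers (4) to the finite network, where it controls both bias and variance. See Appendix D.

The factor $\rho$ measures how unevenly the corpus covers $\mathcal M$. It disappears from the bias when $s=\beta$.

## 6 Scaling Law

### 6.1 General Scaling Law with Pattern Transition

Let $O_a$ be the number of positions of one document whose context lies in $B_a$. Resolving a signal of height $h^s$ in a cell takes about $t=\max\{1,\xi^2h^{-2s}\}$ labels. We define the *value of a document* for the cell $B_a$ by
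$$V_a=\mathbb E\min\{1,O_a/t\},$$
and set $V_{\min}=\min_aV_a$ and $V_{\rm avg}=J^{-1}\sum_aV_a$.

**Theorem 6.1 (Value of a document).** Let $h\le h_0$. The following hold for every document law and all $n,L,\xi$.

(i) If $\mu$ is spread at scale $h$ and $nV_{\rm avg}\le1/25$, then $\mathcal R^*\ge ch^{2s}$.

(ii) If $\mu$ is regular at scale $h$ and $nV_{\min}\ge8\log(2J/\delta)$, then the transformer attains $Ch^{2s}$ by training on $\lceil t\rceil$ tokens from each cell. If $s=\beta$, it also attains $Ch^{2s}$ by training on all $D$ tokens.

*Proof sketch.* Part (i) hides an independent sign in each cell. In part (ii), every cell receives $t$ labels, and this implies (4). See Appendix E.

Suppose $\mathcal M$ is the sphere and the law of $(u_1,\dots,u_L)$ is rotation invariant. Then $\mu$ is regular and all $V_a$ equal one number $V$. The number of documents needed for risk of order $h^{2s}$ is therefore $1/V$, up to a factor $\log(1/h)$, whatever the dependence between positions.

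**Theorem 6.2 (Critical context length).** Let $\xi=1$, $D\ge D_0$ and $h_D=D^{-1/(2s+k)}$. Let $u$ be a bounded softmax encoder of order $q<k-1$. Suppose $\mu$ is spread at every scale in $[h_D/\log D,\,h_0]$. Then
$$c\Big[D^{-\frac{2s}{2s+k}}+\big(n\log(eL)\big)^{-\frac{2s}{k-1-q}}\Big]\ \le\ \mathcal R^*\ \le\ C\Big[D^{-\frac{2s}{2s+k}}+\Big(\frac{\log 2n}{n}\Big)^{\frac{2s}{k}}\Big].$$
The transformer trained on all tokens attains the upper bound. In particular, there are two stages.

- *Stage I: Token-Limited Stage.* If $L\le D^{2s/(2s+k)}/\log D$, then $\mathcal R^*\asymp D^{-2s/(2s+k)}$.
- *Stage II: Document-Limited Stage.* If $L\ge D^{(2s+1+q)/(2s+k)+\epsilon}$ for a fixed $\epsilon>0$, then $\mathcal R^*$ exceeds $D^{-2s/(2s+k)}$ by a positive power of $D$, for large $D$.

*Proof sketch.* Lemma 4.4 caps $V_{\rm avg}$, which gives the lower bound. Operator concentration over documents gives (4) with $\rho=1$. See Appendix E.

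**Discussion.** For $s=\beta$ and $q=0$, the two thresholds are $D^{(k+1)/(2k+1)}$ and $D^{(k+2)/(2k+1)}$. For large $k$, the token law thus ends roughly when documents become longer than they are numerous. In Stage II, making the same documents polynomially longer lowers the document term of the lower bound by at most a logarithmic factor.

The lower bound applies to feature-learning models and to unlimited compute. Its proof also does not use that the contexts stay in $\mathcal M$. It is enough that $\mu$ is spread on some $k$-dimensional piece of the sphere.

### 6.2 Failure and Recovery of the Token Law

Now allow the model to see the labels $Y_1,\dots,Y_{\ell-1}$ of the test document before it predicts at position $\ell$. We use the following form of *dynamic evaluation*. Draw $i$ uniformly from $\{0,\dots,n\}$. At position $\ell$, train on the first $i$ documents and the first $\ell-1$ positions of the test document. In (3), use the weight $1/((n+1)L)$ in place of $1/|I|$, and take $\lambda=h_D^{k+1}$.

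**Theorem 6.3 (Adaptation restores the token law).** Let $\xi=1$, $s\ge1/2$ and $D\ge D_0$. For every document law with contexts in $\mathcal M$ and every $L$, dynamic evaluation with good training has expected per-token excess risk at most
$$C\,D^{-2s/(2s+k)}\log D,$$
uniformly over $f^*\in\mathcal F_s$.

*Proof sketch.* This risk is the average error of online ridge regression along $n+1$ concatenated documents. See Appendix E.

In Stage II, dynamic evaluation therefore beats every predictor that lacks the test labels by a power of $D$, although the training and test documents have the same law.

## 7 Case Studies

### 7.1 Fixed and Drifting Topics

Let $k\ge2$, let $L$ be even, and let the topics $\alpha,\alpha'$ be independent and uniform on $[0,1]^k$. The tokens lie in $\{0,1\}^k$, and $\bar x_\ell$ denotes their prefix mean.

- *Fixed topic.* Given $\alpha$, the tokens are i.i.d. with independent coordinates and mean $\alpha$. The context $u_\ell$ is the normalization of $(\bar x_\ell,1)$, so $\mathcal M$ is a smooth image of the cube.
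- *Drifting topic.* Put $r_\ell=\min\{\ell,L/2\}\alpha+(\ell-L/2)_+\alpha'$. Token $\ell$ is $\lfloor r_\ell\rfloor-\lfloor r_{\ell-1}\rfloor$. The context is $u_\ell=k^{-1/2}(\cos4\pi\bar x_{\ell,j},\sin4\pi\bar x_{\ell,j})_{j\le k}$, so $\mathcal M$ is a torus.

Both are bounded softmax encoders of order 0.

**Proposition 7.1 (Both ends occur).** Let $s=\beta$, $\xi=1$, $D\ge D_0$ and $L\ge\sqrt D$. Both models satisfy the hypotheses of Theorem 6.2. Up to powers of $\log D$, the minimax risk equals the upper bound of that theorem for the fixed topic, and the lower bound for the drifting topic.

The proof is in Appendix F.

### 7.2 Prefix Means of Centred Tokens

Take the identity encoder and the full causal mask. Then $u_\ell=S_\ell/|S_\ell|$, where $S_\ell$ is the sum of the first $\ell$ tokens. Here $\mathcal M=\mathbb S^{d-1}$ and $k=d-1$. We consider two token laws.

- *Independent tokens.* The tokens are i.i.d. and rotation invariant, with bounded density and bounded support. Set $H=1/2$.
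- *Fractional tokens.* The coordinates of $S_\ell$ are independent standard fractional Brownian motions with Hurst exponent $H\in(0,1)$, sampled at integer times.

Normalization now magnifies a vanishing mean, so these are not bounded encoders. Theorem 6.1 still applies.

**Theorem 7.2 (Three-stage data law).** Suppose $1/H<k$. For all $n,L\ge1$ and $\xi\ge0$, up to constants and powers of $\log(2D)$,
$$\mathcal R^*\asymp\min\Big\{1,\ \Big(\frac{\xi^2}{nL}\Big)^{\frac{2s}{2s+k}}+(nL)^{-\frac{2s}{k}}+n^{-\frac{2s}{k-1/H}}\Big\}.$$
The transformer trained on all tokens attains this rate.

*Proof sketch.* A long document visits about $h^{-1/H}$ cells and spends about $Lh^{1/H}$ positions in each. See Appendix F.

For independent tokens, $d\ge4$ and tangent-kernel targets, the law is
$$\big(\xi^2/(nL)\big)^{\frac d{2d-1}}+(nL)^{-\frac d{d-1}}+n^{-\frac d{d-3}} .$$
The last term is created entirely by attention. For fixed $L$ and $\xi>0$, the rate is $n^{-d/(2d-1)}$. The rate $1/n$ stated in [Yan25] therefore cannot hold uniformly over tangent-kernel targets in this version of the model.

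## 8 Conclusion

A document is worth the cells that its contexts visit. Bounded softmax attention moves slowly, so this worth saturates, and the token law ends at a critical context length. Beyond that length, the token rate requires learning from the test document itself.

The results have limits. The loss is quadratic. The upper bounds use lazy training on top of a fixed encoder, and we do not quantify $\omega_0$. Constants depend on the vocabulary, depth and weights of the encoder. In next-token prediction the earlier labels are part of the input, so the lower bounds speak only to predictors that do not learn from them, and Theorem 6.3 shows that this restriction is necessary.

---

# Appendix

## A Technical Preliminary

Besides standard Sobolev embedding and trace theorems and scalar concentration inequalities, we use three facts.

**Fact A.1** ([GYK+20, Theorem 1]). The eigenvalue of $K$ on spherical harmonics of degree $j$ lies between $c(1+j)^{-d}$ and $C(1+j)^{-d}$. Hence $\mathcal H=H^{d/2}(\mathbb S^{d-1};\mathbb R^d)$, with equivalent norms.

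**Fact A.2** (special case of [Min17, Section 3]). Let $Z_1,\dots,Z_r$ be i.i.d. positive semidefinite operators on a separable Hilbert space. Suppose $\operatorname{tr}Z_1\le b$ with $b\ge1$, and $\mathbb EZ_1\preceq \mathrm{Id}$. Then, for absolute constants $c,C$,
$$\Pr\Big[\big\|\tfrac1r\textstyle\sum_iZ_i-\mathbb EZ_1\big\|>\tfrac12\Big]\le Cb\,e^{-cr/b}.$$

**Fact A.3** (local limit theorem, [BR76, Theorem 19.1]). A sum of $j$ i.i.d. vectors in $\mathbb R^d$ with bounded density and finite covariance has density at most $Cj^{-d/2}$.

## B Learning Dynamics

**Proof of Lemma 4.2.** Write $\Lambda_N=\Lambda_0+\omega G(\omega,\Theta)$, where $G$ is the sum of the $N$ branch outputs in (1) without their prefactor $\omega$. At $\omega=0$, every block acts on $u(X)$.

Almost surely, $w^\top u_\ell\ne0$ for all initial neurons and all the finitely many contexts involved. Hence $G$ is smooth near $(0,\Theta(0))$, and $\partial_\Theta G_\ell(0,\Theta(0))=\Phi(u_\ell)$. For bounded $\theta$ and small $\omega$,
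$$\partial_\theta F_\ell(X,\theta)=\partial_\Theta G_\ell(\omega,\Theta(0)+\omega\theta),\qquad F(X,0)=0 .$$
So $\partial_\theta F_\ell\to\Phi(u_\ell)$ and $F_\ell\to f_\theta(u_\ell)$ as $\omega\to0$, uniformly for bounded $\theta$.

The target enters only through its values at the training contexts, which range over a compact set. By induction over the $T$ steps, the iterates converge to the iterates $\theta_1,\dots,\theta_T$ of the linear model, uniformly over this set. Clipped outputs are bounded, so bounded convergence gives
$$\sup_{f^*}\mathbb E|\widehat F_\ell(X)-\mathrm{clip}\,f_{\theta_T}(u_\ell)|^2\le\lambda/4$$
for all sufficiently small $\omega$.

The Hessian of the linear objective has spectrum in $[2\lambda,1/\eta]$. Therefore $|\theta_T-\widehat\theta|\le e^{-2\eta\lambda T}|\widehat\theta|$. Comparison with $\theta=0$ gives $\lambda\mathbb E|\widehat\theta|^2\le9+d\xi^2$. The choice of $T$ now gives $\mathbb E\sup_u|f_{\theta_T}(u)-f_{\widehat\theta}(u)|^2\le\lambda/4$. Combining the two bounds proves the lemma. A smaller weight in (3) changes none of these steps. ∎

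**Proof of Lemma 4.4.** Fix a document. For $v\in\mathcal Z$, let $\zeta_\ell^j(v)$ be the state of layer $j$ at position $\ell$ when $z_\ell^0$ is replaced by $v$ and the earlier positions are unchanged. We claim that
$$|\zeta^j_\ell(v)-\zeta^j_\ell(v')|\le C|v-v'|,\qquad|\zeta^j_{\ell+1}(v)-\zeta^j_\ell(v)|\le C/\ell. \tag{5}$$
This is clear for $j=0$. Assume it for $j-1$, and put $\zeta=\zeta_\ell^{j-1}(v)$. A head of layer $j$ has denominator
$$\sum_{i<\ell}e^{\mathsf s(\zeta,z_i^{j-1})}+e^{\mathsf s(\zeta,\zeta)}\in[c\ell,C\ell].$$
Its numerator is a similar sum of norm at most $C\ell$. Every term is bounded and Lipschitz in $\zeta$.

Replacing $v$ by $v'$ changes both sums by at most $C\ell|v-v'|$. Passing from $\ell$ to $\ell+1$ changes each of the $\ell$ terms by at most $C/\ell$ and adds one bounded term, so both sums change by at most $C$. The ratio therefore satisfies (5), and so does its image under $\Gamma_j$.

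Take an $h$-net of $\mathcal Z$ with at most $Ch^{-q}$ points. For each net point $v$, the last-layer states $\zeta_\ell(v)$, $\ell\le L$, lie on a polygonal curve of length at most $C\log(eL)$. Since $u_\ell=\zeta_\ell(z_\ell^0)$, every context is within $Ch$ of one of these curves. The contexts are thus covered by $Ch^{-1-q}\log(eL)$ balls of radius $Ch$, each meeting $O(1)$ cells. ∎

## C Sampling and Kernel Perturbation

**Proof of Lemma 5.2.** For a cube $Q\subset\mathbb R^k$, let $|G|_{\beta,Q}$ be the top-order Sobolev–Slobodeckij seminorm. Since $\beta-k/2=1/2$, Sobolev embedding on the unit cube gives
$$\|G\|_{C^{1/4}}\le C(\|G\|_\infty+|G|_\beta).$$
If $Z$ is $\epsilon$-dense in the unit cube, it follows that
$$\|G\|_\infty\le\sup_Z|G|+C\epsilon^{1/4}(\|G\|_\infty+|G|_\beta).$$
Fix $\epsilon$ with $C\epsilon^{1/4}\le1/2$ and rescale. For a cube $Q$ of side $r$ and an $\epsilon r$-dense set $Z\subset Q$,
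$$\sup_Q|G|\le2\sup_Z|G|+r^{1/2}|G|_{\beta,Q}. \tag{6}$$

Cover $\mathcal M$ by finitely many smooth embeddings $\psi:[0,1]^k\to\mathcal M$, and put $G=g\circ\psi$. Fact A.1 and the trace theorem give $|G|_\beta\le C\|g\|_{\mathcal H}$, because $d/2-(d-1-k)/2=\beta$.

Partition each unit cube into congruent cubes $Q$ with side in $[Rh,2Rh]$. The points $z_a$ are $3h$-dense in $\mathcal M$. The charts are bi-Lipschitz, so if $y\in Q$ is at distance at least $C'h$ from $\partial Q$, then $B(\psi(y),3h)\cap\mathcal M\subset\psi(Q)$. Here $C'$ does not depend on $R$. For a large constant $R$, the preimages of the points $z_a\in\psi(Q)$ are therefore dense enough for (6). We obtain
$$\sup_{\psi(Q)}|g|^2\le C\max_{z_a\in\psi(Q)}|g(z_a)|^2+Ch|G|_{\beta,Q}^2 .$$
This proves (a).

For (b), multiply by $\mu(\psi(Q))\le Ch^k$ and sum over cubes and charts. Each $z_a$ occurs boundedly often, and $\sum_Q|G|_{\beta,Q}^2\le|G|_\beta^2$. ∎

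**Proof of Lemma 5.3.** Condition on $\nu$. Let $\mathsf K$ and $\widehat{\mathsf K}$ be the integral operators on $L^2(\nu;\mathbb R^d)$ with kernels $K(u,v)I_d$ and $\Phi(u)\Phi(v)^\top$. The operator $\widehat{\mathsf K}$ is an average of $Nm$ i.i.d. positive operators with mean $\mathsf K$ and trace at most $C$.

Conjugate these operators by $(\mathsf K+\lambda)^{-1/2}$ and apply Fact A.2 with $b=C/\lambda$. With probability at least $1-\delta\lambda/10$,
$$\tfrac12(\mathsf K+\lambda)\preceq\widehat{\mathsf K}+\lambda\preceq\tfrac32(\mathsf K+\lambda).$$
For any bounded operator $E$ into $L^2(\nu;\mathbb R^d)$,
$$\min_x\ \|f-Ex\|_\nu^2+\lambda\|x\|^2=\lambda\langle f,(EE^*+\lambda)^{-1}f\rangle .$$
Apply this to the inclusion of $\mathcal H$ and to the map $\theta\mapsto f_\theta$. For every $f$, the two minima are within a factor 2 of each other.

Taking $f=f_\theta$ gives (a). Taking $f=f^*$, and using the definition of $\mathcal F_s$ with $r=\lambda^{1/(2\beta)}$, gives (b).

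For the last claim, let $\bar u$ be a net point nearest to $u$. The map $\theta\mapsto\Phi(\bar u)\theta$ into $L^2(\nu;\mathbb R^d)$ has rank at most $dJ$. The Eckart–Young theorem gives
$$\mathrm{tail}(\nu)\le\int\|\Phi(u)-\Phi(\bar u)\|_F^2\,d\nu .$$
The integrand has mean $2d\,(K(u,u)-K(u,\bar u))\le Ch$, since $K$ is Lipschitz in the angle. ∎

## D Generalization Bound

**Proof of Theorem 5.4.** Put $\Sigma=\int\Phi^\top\Phi\,d\mu$ and $\widehat\Sigma=\int\Phi^\top\Phi\,d\widehat\mu$. Let $\mathcal E$ be the event that (4) holds and that Lemma 5.3(a,b) hold for $\nu=\mu+\widehat\mu$. Its probability is at least $1-3\delta/5$. We work on $\mathcal E$.

*Transfer.* Given $\theta$, take $g$ from Lemma 5.3(a). Since $h^{k+1}=\rho\lambda$,
$$\|f_\theta\|_\mu^2\le2C_1\rho\big(\|g\|_{\widehat\mu}^2+\lambda\|g\|_{\mathcal H}^2\big)+4\lambda|\theta|^2\le C\rho\big(\|f_\theta\|_{\widehat\mu}^2+\lambda|\theta|^2\big).$$
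Hence
$$\Sigma+h^{k+1}\preceq C\rho\,(\widehat\Sigma+\lambda). \tag{7}$$

By linearity in the labels, $\widehat\theta=\bar\theta+\theta^\Xi$, where $\bar\theta$ is fitted to the noiseless labels and $\theta^\Xi$ to the noise.

*Bias.* The vector $\bar\theta$ minimizes the nonnegative quadratic $\mathcal J(\theta)=\|f_\theta-f^*\|_{\widehat\mu}^2+\lambda|\theta|^2$. With $\theta^\circ$ from Lemma 5.3(b),
$$(\bar\theta-\theta^\circ)^\top(\widehat\Sigma+\lambda)(\bar\theta-\theta^\circ)=\mathcal J(\theta^\circ)-\mathcal J(\bar\theta)\le C\lambda^{s/\beta}.$$
By (7) and the triangle inequality,
$$\|f_{\bar\theta}-f^*\|_\mu^2\le C\rho\lambda^{s/\beta}=C\rho^{1-s/\beta}h^{2s}.$$

*Variance.* Given the inputs and the initialization, $\theta^\Xi$ is centred with covariance
$$\frac{\xi^2}{|I|}(\widehat\Sigma+\lambda)^{-1}\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}\preceq\frac{\xi^2}{|I|}(\widehat\Sigma+\lambda)^{-1}.$$
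By (7),
$$\mathbb E_\Xi\|f_{\theta^\Xi}\|_\mu^2\le\frac{C\xi^2\rho}{|I|}\operatorname{tr}\big[\Sigma(\Sigma+h^{k+1})^{-1}\big]\le\frac{C\xi^2\rho}{|I|}\Big(dJ+\frac{\mathrm{tail}(\mu)}{h^{k+1}}\Big).$$
Lemma 5.3 then gives $\mathbb E\big[\mathbb I_{\mathcal E}\|f_{\theta^\Xi}\|_\mu^2\big]\le C\xi^2\rho/(|I|h^k)$.

Apply Markov's inequality to this quantity and to the error in Lemma 4.2, each at level $\delta/5$. Clipping does not increase the distance to $f^*$, and $\lambda\le\rho\lambda^{s/\beta}$. The theorem follows. ∎

We will also use the following consequence of Lemma 5.2(b). Suppose $\mu$ is regular at scale $h$ and every cell contains at least $\tau>0$ contexts indexed by $I$. Choosing $z_a$ to minimize $|g|$ among these contexts gives
$$\|g\|_\mu^2\le C\,\frac{|I|h^k}{\tau}\,\|g\|_{\widehat\mu}^2+Ch^{k+1}\|g\|_{\mathcal H}^2. \tag{8}$$

## E Scaling Law

Let $O_a^{\rm tot}$ be the number of training contexts in $B_a$. It is a sum of $n$ independent copies of $O_a$. Since $\Delta\mathcal R(\widehat F)\le36$, an upper bound $Ch^{2s}$ is trivial whenever the scale $h$ chosen below exceeds $h_0$.

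**Proof of Theorem 6.1(i).** Let $\phi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on $B(0,1/2)$, and supported in $B(0,1)$. Put $\phi_a(u)=\phi((u-x_a)/h)$. For $\epsilon\in\{\pm1\}^J$, define
$$g_\epsilon=\sum_a\epsilon_a\phi_a\,e_1,\qquad f_\epsilon=c_1h^sg_\epsilon .$$

*The targets are admissible.* The supports are disjoint, so $\|g_\epsilon\|^2_{H^j(\mathbb S^{d-1})}\le CJh^{d-1-2j}$ for $j=0$ and $j=d$. Fact A.1 and Cauchy–Schwarz in the harmonic expansion give
$$\|g_\epsilon\|_{\mathcal H}^2\le C\|g_\epsilon\|_{H^0}\|g_\epsilon\|_{H^d}\le CJ/h\le Ch^{-2\beta}.$$
For a small constant $c_1\le1$, we get $|f_\epsilon|\le h^s$ and $\|f_\epsilon\|_{\mathcal H}\le h^{s-\beta}$. Hence $f_\epsilon\in\mathcal F_s$: use $g=0$ for $r\ge h$ and $g=f_\epsilon$ for $r<h$.

*The signs are hard to recover.* Draw $\epsilon$ uniformly. Condition on the inputs and on all signs except $\epsilon_a$. The two laws of the labels are Gaussians whose means are at distance at most $2h^s(O_a^{\rm tot})^{1/2}$.

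Their total variation distance $\mathrm{TV}_a$ vanishes if $O_a^{\rm tot}=0$. If $\xi>0$, it is also at most $h^s(O_a^{\rm tot})^{1/2}/\xi$. Thus $\mathrm{TV}_a^2\le\min\{1,O_a^{\rm tot}/t\}$ in all cases. Subadditivity of $\min\{1,\cdot\}$ gives $\mathbb E\,\mathrm{TV}_a^2\le nV_a$.

By Jensen's inequality, any estimate of $\epsilon$ has an expected fraction of wrong signs at least
$$\tfrac12\big(1-\sqrt{nV_{\rm avg}}\big)\ge\tfrac25 .$$
It therefore gets at least $J/5$ signs wrong with probability at least $1/4$.

*Wrong signs cost risk.* Given a predictor $F$ of finite risk, estimate $\epsilon_a$ by the sign of $\mathbb E[\langle F_\ell(X),e_1\rangle\phi_a(u_\ell)]$. The expectation is over a fresh $X$ and a uniform $\ell$. If this sign is wrong, then
$$\mathbb E\big[\langle f_\epsilon(u_\ell)-F_\ell(X),e_1\rangle\,\epsilon_a\phi_a(u_\ell)\big]\ge c_1h^s\|\phi_a\|_\mu^2 .$$
By Cauchy–Schwarz, the event $u_\ell\in B(x_a,h)$ contributes at least $c_1^2h^{2s}\|\phi_a\|_\mu^2\ge ch^{2s+k}$ to the risk. These events are disjoint. So, for some $\epsilon$, the risk is at least $ch^{2s}$ with probability at least $1/4>\delta$. ∎

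**Proof of Theorem 6.1(ii).** Apply Chernoff's bound to the $n$ independent copies of $\min\{1,O_a/t\}$. Their sum is at least $nV_a/2\ge2$, except with probability $e^{-nV_a/8}\le\delta/(2J)$. With probability at least $1-\delta/2$, every cell therefore contains at least $2t\ge\tau:=\lceil t\rceil$ contexts. In particular, $J\tau\le D$.

First let $I$ consist of $\tau$ tokens from each cell, or of any $J\tau$ tokens if that is impossible. By (8), condition (4) holds with $\rho=1$. Theorem 5.4 gives risk at most $C(h^{2s}+\xi^2/\tau)\le Ch^{2s}$.

Now let $s=\beta$ and let $I$ contain all tokens. By (8), condition (4) holds with $\rho=D/(J\tau)\ge1$. Theorem 5.4 again gives $C(h^{2s}+\xi^2/\tau)\le Ch^{2s}$. ∎

**Proof of Theorem 6.2.** *Lower bound.* Here $t=h^{-2s}$. The inequality $\sum_aO_a\le L$ and Lemma 4.4 give
$$nV_{\rm avg}\le C\min\big\{Dh^{2s+k},\ nh^{k-1-q}\log(eL)\big\}.$$
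Take $h=c_2\max\{h_D,(n\log(eL))^{-1/(k-1-q)}\}$ with a small constant $c_2$. Then $nV_{\rm avg}\le1/25$, and $h\in[h_D/\log D,h_0]$ for $D\ge D_0$. Theorem 6.1(i) applies.

*Upper bound.* Take $h=\max\{h_D,(C_2\log(2n)/n)^{1/k}\}$ and $\lambda=h^{k+1}$, with a large constant $C_2$. Since $\mu$ is spread, each cell contains a point $z_a$ with $|g(z_a)|^2\le C_0h^{-k}\|g\|_\mu^2$. Lemma 5.2(a) gives
$$\sup_{\mathcal M}|g|^2\le Ch^{-k}\big(\|g\|_\mu^2+\lambda\|g\|_{\mathcal H}^2\big). \tag{9}$$

On the scalar RKHS, put $K_u=K(u,\cdot)$ and define
$$\mathsf A_i=\frac1L\sum_\ell K_{u_\ell(X_i)}\otimes K_{u_\ell(X_i)},\qquad \mathsf A=\mathbb E\mathsf A_i .$$
Inequality (9) says that $\langle K_u,(\mathsf A+\lambda)^{-1}K_u\rangle\le Ch^{-k}$ for all $u\in\mathcal M$. The i.i.d. operators $(\mathsf A+\lambda)^{-1/2}\mathsf A_i(\mathsf A+\lambda)^{-1/2}$ therefore satisfy Fact A.2 with $b=Ch^{-k}$.

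Since $nh^k\ge C_2\log(2n)$, with probability at least $1-\delta/2$,
$$\mathsf A+\lambda\preceq2\Big(\frac1n\sum_i\mathsf A_i+\lambda\Big).$$
This gives (4) with $\rho=1$. By Theorem 5.4, the risk is at most $C(h^{2s}+1/(Dh^k))\le Ch^{2s}$.

The two stages follow by substituting $n=D/L$. ∎

**Proof of Theorem 6.3.** Put $h=h_D$ and $D'=(n+1)L$. Concatenate $n+1$ independent documents and index their tokens by $p\in[D']$. Let $\Phi_p$ be the feature matrix and $y_p$ the noiseless label of token $p$. Define
$$G_p=D'\lambda\,\mathrm{Id}+\sum_{p'<p}\Phi_{p'}^\top\Phi_{p'},\qquad Q_p=\Phi_pG_p^{-1}\Phi_p^\top .$$
Since $s\ge1/2$, we have $D'\lambda\ge1$, so $\|Q_p\|\le C$.

Given $i$, the test document has the same joint law with the first $i$ documents as document $i+1$ does. By Lemma 4.2, it suffices to bound the average over $p$ of the clipped error of ridge regression fitted to the tokens before $p$. This reduction costs a factor 2 and an additive $2\lambda$. We split each prediction into its noiseless part and its noise part.

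*Noiseless part.* Let $e_p$ be the prediction error at token $p$ when the labels are noiseless. Completing the square shows that adding token $p$ raises the minimum of the unnormalized ridge objective by $e_p^\top(I_d+Q_p)^{-1}e_p$. Summing over $p$,
$$\sum_p|e_p|^2\le C\min_\theta\Big[\sum_p|y_p-\Phi_p\theta|^2+D'\lambda|\theta|^2\Big].$$
Apply Lemma 5.3(b) to the empirical law $\nu$ of all $D'$ contexts. The right side is at most $CD'h^{2s}$ outside an event of probability at most $\lambda$. By clipping, that event adds at most $36\lambda$ to the risk.

*Noise part.* Its conditional second moment at token $p$ is at most $\operatorname{tr}Q_p\le C\log\det(I_d+Q_p)$. Since $\det G_{p+1}=\det G_p\cdot\det(I_d+Q_p)$, the sum telescopes:
$$\sum_p\operatorname{tr}Q_p\le C\log\det\Big(\mathrm{Id}+\lambda^{-1}\!\int\Phi^\top\Phi\,d\nu\Big)\le C\Big(dJ\log(1+C/\lambda)+\frac{\mathrm{tail}(\nu)}\lambda\Big).$$
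The expectation of the right side is at most $Ch^{-k}\log D$.

The expected risk is therefore at most $C(h^{2s}+\lambda+h^{-k}\log D/D)\le Ch^{2s}\log D$. ∎

## F Case Studies

**Proof of Proposition 7.1.** Since $L\ge\sqrt D$, we have $h_D/\log D\ge L^{-1/k}$ for large $D$. It suffices to consider $h\in[L^{-1/k},h_0]$. At these scales, $Lh\ge1/h_0$ is large.

*Regularity.* For the fixed topic, $\bar x_\ell$ is uniform on $\{0,1/\ell,\dots,1\}^k$, because a binomial variable with a uniform parameter is uniform. For the drifting topic, $|\bar x_\ell-r_\ell/\ell|\le\sqrt k/\ell$. The vector $r_\ell/\ell$ has density at most $2^k$, and it is uniform on the cube for $\ell\le L/2$.

In both models, $\Pr[u_\ell\in B(x,h)]\le C(h+1/\ell)^k$. Since $k\ge2$, the average over $\ell$ is at most $C(h^k+1/L)\le Ch^k$. Also, $\Pr[u_\ell\in B(x,h/2)]\ge ch^k$ for $L/4\le\ell\le L/2$. Thus $\mu$ is regular at scale $h$.

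*Fixed topic.* The positions $\ell<h^{-2}$ contribute at most $h^{-2}/t\le1$ to $\sum_a\min\{1,O_a/t\}$. Given $\alpha$, the prefix means form a reverse martingale. Doob's and Hoeffding's inequalities give
$$\mathbb E\sup_{\ell\ge h^{-2}}|\bar x_\ell-\alpha|^k\le Ch^k .$$
A set of diameter $r$ meets at most $C(1+r/h)^k$ cells. The later positions therefore visit $O(1)$ cells in expectation, and
$$nV_{\rm avg}\le C\min\{Dh^{2s+k},nh^k\}.$$
Apply Theorem 6.1(i) with $h=c\max\{h_D,n^{-1/k}\}$. This matches the upper bound of Theorem 6.2 up to logarithms.

*Drifting topic.* Each $x_a$ has a preimage $y\in[1/4,3/4]^k$. With constant probability, $1/32\le|\alpha-y|\le1/16$. For such $\alpha$, consider the tube of radius $ch$ around the segment $\{\alpha+w(y-\alpha):2\le w\le3\}$. It lies in the cube and has volume at least $c'h^{k-1}$.

If $\alpha'$ lies in this tube, the segment from $\alpha$ to $(\alpha+\alpha')/2$ passes within $ch$ of $y$. In the second half of the document, $r_\ell/\ell$ traverses this segment in steps of size at most $C/L$. For small $c$, it follows that $O_a\ge c''Lh$. Hence
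$$V_{\min}\ge c\,h^{k-1}\min\{1,Lh^{1+2s}\}.$$
Apply Theorem 6.1(ii) with $h=C\max\{(\log D/D)^{1/(2s+k)},(\log D/n)^{1/(k-1)}\}$. This matches the lower bound of Theorem 6.2 up to logarithms. ∎

**Proof of Theorem 7.2.** Put $\gamma=1/H<k$. Both token laws are rotation invariant, so $\mu$ is uniform and every cell has the same mass $\sigma_h\asymp h^k$.

*Step 1: estimates for the partial sums.* We need three properties.

(P1) The density of $\ell^{-H}S_\ell$ is bounded uniformly in $\ell$.

(P2) For each $p\ge1$, $\mathbb E\max_{i\le j}|S_{\ell+i}-S_\ell|^p\le C_pj^{Hp}$.

(P3) For $1\le\ell<\ell+j\le L$, the conditional density of $S_{\ell+j}$ given $S_\ell$ is at most $C$ times that of $\mathcal N(Zu_\ell,\varsigma^2I_d)$. Here $\varsigma\asymp j^H$, and $Z$ is a scalar function of $S_\ell$ with $\mathbb E|Z|^k\le CL^{Hk}$.

For independent tokens, (P1) is Fact A.3, and (P2) follows from Doob's and Hoeffding's inequalities. For (P3), split a sum of $j\ge2$ tokens into two halves. If the sum equals $z$, one half has norm at least $|z|/2$. Hoeffding's inequality for that half and Fact A.3 for the other bound the density by $Cj^{-d/2}e^{-c|z|^2/j}$. The same bound is immediate for $j=1$. This gives (P3) with $Z=|S_\ell|$.

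For fractional tokens, (P1) and (P2) follow from self-similarity, stationary increments, and the finite moments of the supremum on $[0,1]$. The conditional law in (P3) is exactly Gaussian. Its mean is a multiple of $S_\ell$, and Jensen's inequality bounds the $k$-th moment of that mean by $\mathbb E|S_{\ell+j}|^k$. Its variance is $j^{2H}(1-\kappa(j/\ell)^2)$, where
$$\kappa(y)=\frac{(1+y)^{2H}-1-y^{2H}}{2y^H}.$$
This function is continuous and tends to 0 as $y\to0$ and as $y\to\infty$. It satisfies $|\kappa|<1$, because $|1-y^H|<(1+y)^H<1+y^H$. Hence $\sup|\kappa|<1$, which proves (P3).

*Step 2: returns to a cell.* Let $\Pi$ be the projection onto $u_\ell^\perp$, a space of dimension $k$. If $|u_{\ell+j}-u_\ell|<2h$ and $h\le1/4$, then
$$|\Pi S_{\ell+j}|\le4h\,|\langle S_{\ell+j},u_\ell\rangle| .$$
Under the Gaussian law in (P3), the two sides are independent, and $\Pi S_{\ell+j}$ has density at most $C\varsigma^{-k}$. Therefore
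$$\Pr[|u_{\ell+j}-u_\ell|<2h]\le Ch^k(L/j)^{Hk}=C(Lh^\gamma/j)^{Hk}.$$
Since $Hk>1$, the sum over $j\ge1$ of the minimum of this bound and 1 is at most $CLh^\gamma$.

By rotation invariance, we may average the centre of the cell over the sphere. This gives $\Pr[u_\ell,u_{\ell'}\in B_a]\le\sigma_h\Pr[|u_\ell-u_{\ell'}|<2h]$. Consequently,
$$\mathbb EO_a=L\sigma_h,\qquad\mathbb EO_a^2\le CL\sigma_h(1+Lh^\gamma). \tag{10}$$

*Step 3: the upper bound.* The exponential Markov inequality, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and (10), gives
$$\Pr[O_a^{\rm tot}\le D\sigma_h/2]\le\exp\Big(-\frac{n(\mathbb EO_a)^2}{8\,\mathbb EO_a^2}\Big)\le\exp\big(-c\min\{Dh^k,nh^{k-\gamma}\}\big).$$
Take
$$h=C\max\Big\{\Big(\frac{\xi^2}D\Big)^{\frac1{2s+k}},\ \Big(\frac{\log2D}D\Big)^{\frac1k},\ \Big(\frac{\log2D}n\Big)^{\frac1{k-\gamma}}\Big\}.$$
There are $J\le CD$ cells. By a union bound, with probability at least $1-\delta/2$, all of them contain at least $D\sigma_h/2$ contexts. By (8), condition (4) holds for the full corpus with $\rho=1$. Theorem 5.4 gives risk at most $C(h^{2s}+\xi^2/(Dh^k))\le Ch^{2s}$.

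*Step 4: the number of visited cells.* Partition $[L]$ into consecutive blocks, where the block starting at $\ell$ ends at $\min\{L,\ell+\lfloor\ell h^\gamma\rfloor\}$. Successive starting points grow by a factor of at least $1+h^\gamma$. There are thus at most $Ch^{-\gamma}\log(eL)$ blocks.

Within the block starting at $\ell$,
$$|u_{\ell+i}-u_\ell|\le\Delta:=\frac{2\max_{i'\le\ell h^\gamma}|S_{\ell+i'}-S_\ell|}{|S_\ell|}.$$
Since $k+1/2<d$, property (P1) gives $\mathbb E|\ell^{-H}S_\ell|^{-(k+1/2)}\le C$. Hölder's inequality with exponents $(2k+1)/(2k)$ and $2k+1$, together with (P2), gives
$$\mathbb E\Delta^k\le C\ell^{-Hk}(\ell h^\gamma)^{Hk}=Ch^k .$$
The block visits at most $C(1+\Delta/h)^k$ cells, which is $O(1)$ in expectation. A document therefore visits at most $Ch^{-\gamma}\log(eL)$ cells in expectation.

*Step 5: the lower bound.* Step 4 and $\sum_aO_a\le L$ give
$$nV_{\rm avg}\le C\min\big\{Dh^{2s+k}/\xi^2,\ Dh^k,\ nh^{k-\gamma}\log(eL)\big\},$$
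where the first entry is omitted if $\xi=0$. Apply Theorem 6.1(i) with
$$h=\min\Big\{h_0,\ c\max\big\{(\xi^2/D)^{\frac1{2s+k}},\ D^{-\frac1k},\ (n\log(eL))^{-\frac1{k-\gamma}}\big\}\Big\}.$$
This matches Step 3 up to powers of $\log(2D)$. ∎
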